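**Optimality of the Lasry-Lions regularization among orthogonally equivariant methods in infinite dimensional Hilbert spaces**

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — In every infinite dimensional Hilbert space we construct a closed convex cone with the following property. Suppose that a sequence of operators commuting with the orthogonal group approximates its indicator function pointwise by functions with locally Lipschitz gradient. Then each approximant, from some rank on, reproduces every $C^{1,1}$ function on $\ell_2$: the restriction of that function to the unit ball is an affine section of the approximant, up to a positive factor and a quadratic polynomial. In this sense the $C^{1,1}$ regularity obtained by Attouch and Azé is the best that such operators can give. The result covers all choices of radial kernels, and has an analogue for norms.

Key words: Hilbert spaces, Lasry-Lions regularization, equivariance, self-dual cones, universal functions.

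RÉSUMÉ. — Dans tout espace de Hilbert de dimension infinie, nous construisons un cône convexe fermé ayant la propriété suivante. Si des opérateurs commutant au groupe orthogonal approchent simplement son indicatrice par des fonctions localement $C^{1,1}$, chaque approximation de rang assez grand admet pour section affine la restriction à la boule unité de toute fonction $C^{1,1}$ sur $\ell_2$, à un facteur positif et à un polynôme du second degré près.

Classification A.M.S.: 41 A 65, 46 C 05, 49 J 52.

## 1. PRELIMINARIES

On a Hilbert space, the Moreau-Yosida approximates of a proper lower semicontinuous convex function are of class $C^{1,1}$, that is, they have a Lipschitz gradient [14]. J.-M. Lasry and P.-L. Lions [12] reached the same class for bounded uniformly continuous functions by means of

$$(f_\lambda)^\mu(x)=\sup_y\inf_z\Big(f(z)+\frac{\|z-y\|^2}{2\lambda}-\frac{\|y-x\|^2}{2\mu}\Big),\qquad 0<\mu<\lambda .$$

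H. Attouch and D. Azé [1] extended this to all proper, lower semicontinuous, quadratically minorized functions, with pointwise convergence. They also asked how flexible the method is, and replaced the squares by other functions of the norm. Further formulas built from the norm are due to T. Strömberg [16], M. Cepedello Boiso [8] and P. Bernard [6]. We ask whether any formula of this kind can give more than $C^{1,1}$.

The classical obstruction is that of A. S. Nemirovskii and S. M. Semenov [15]. A uniformly continuous function on the Hilbert ball need not be a uniform limit of functions with uniformly continuous second derivative. J. C. Wells [17] drew a related obstruction from the positive cone of $\ell_2$. These results rely on uniformity and leave our question open. Indeed, Lipschitz functions on $\ell_2$ are uniform limits of real analytic Lipschitz functions [2].

What the formulas above have in common is that they single out no direction. Let $R$ be an operator defined on a class of functions which is stable under composition with orthogonal operators. We call $R$ *equivariant* if $R(f\circ U)=(Rf)\circ U$ for every orthogonal $U$. No continuity, monotonicity or locality is required. Inf- and sup-convolutions with radial kernels, convex hulls and conjugation are equivariant, and so are their compositions, averages and pointwise limits.

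Let $B$ be the closed unit ball of $\ell_2$. Let $\mathcal F$ be the set of functions $u:\ell_2\to\mathbb R$ with 1-Lipschitz gradient such that $u(0)=0$ and $\nabla u(0)=0$. A *similarity* is an affine map, not necessarily onto, which multiplies all distances by the same positive number.

DEFINITION 1.1. — A real function $g$ on a Hilbert space $X$ is *universal* if there are $\alpha,\beta\in\mathbb R$ and $\kappa>0$ such that, for each $u\in\mathcal F$, some similarity $A:\ell_2\to X$ satisfies

$$g(Ay)=\alpha+\beta\|y\|^2+\kappa\,u(y)\qquad\text{for all }y\in B.$$

Our main result (Theorem 4.4) provides, in infinite dimension, a closed convex cone for which any equivariant pointwise approximation of the indicator function by locally $C^{1,1}$ functions is eventually universal. Such a method cannot even ensure that one-sided second derivatives exist along lines.

We proceed by increasing generality. In section 2, an elementary argument with the positive cone of $L^2$ rules out twice differentiability along lines. That cone is too regular to yield universality. In section 3 we therefore show that any set of vectors of $\ell_2$ with nonnegative scalar products lies in a self-dual cone having as many symmetries. Section 4 contains the main result, and section 5 deals with norms. The plan of section 3 recalls W. Lusky's embedding of separable Banach spaces into almost transitive ones [13]. The other borrowed ideas are credited where they are used.

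All Hilbert spaces are real. A set $S$ is *acute* if $\langle x,y\rangle\ge0$ for all $x,y\in S$. The dual of a closed convex cone $K\subset X$ is $K^*=\{y:\langle x,y\rangle\ge0\text{ for all }x\in K\}$. By Moreau's decomposition theorem [14], each $x$ can be written uniquely as

$$x=x_+-x_-,\qquad x_+\in K,\quad x_-\in K^*,\quad\langle x_+,x_-\rangle=0 .$$

The maps $x\mapsto x_\pm$ are continuous, $d(x,K)=\|x_-\|$, and $d(-x,K^*)=\|x_+\|$. We write

$$m(x)=\tfrac12d^2(x,K)=\tfrac12\|x_-\|^2$$

for the Moreau-Yosida approximate of index 1 of the indicator function of $K$. The group of orthogonal operators mapping $K$ onto itself is denoted by $G_K$.

DEFINITION 1.2. — A self-dual cone $K=K^*$ is *almost transitive* if, for all $x,y\in X$,

$$\inf_{U\in G_K}\|Ux-y\|^2\le(\|x_+\|-\|y_+\|)^2+(\|x_-\|-\|y_-\|)^2.\tag{1}$$

Both sides are continuous in $(x,y)$, so it is enough to check (1) for $x,y$ in a dense set.

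A function is *radial* if it depends only on the norm. For an almost transitive cone, continuous invariant functions depend only on the norm and on $m$.

PROPOSITION 1.3. — *Let $K\subset X$ be an almost transitive self-dual cone containing two orthonormal vectors. Let $g:X\to\mathbb R$ be locally Lipschitz and $G_K$-invariant. Then*

$$g(x)=F\big(\tfrac12\|x\|^2,m(x)\big),\tag{2}$$

*where $F$ is continuous on $\{0\le\sigma\le s\}$ and locally Lipschitz on $\Omega=\{(s,\sigma):0<\sigma<s\}$. Moreover:*

a) *If $g$ is locally $C^{1,1}$ on $X\setminus\{0\}$, then $F$ is locally $C^{1,1}$ on $\Omega$.*

b) *If $g$ is not radial, there is a point of $\Omega$ at which $F$ is differentiable and $\partial_\sigma F\ne0$.*

*Proof.* — Take orthonormal $e_1,e_2\in K$ and set $F(s,\sigma)=g\big(\sqrt{2(s-\sigma)}\,e_1-\sqrt{2\sigma}\,e_2\big)$. This function has the stated regularity. By (1), the point $\|x_+\|e_1-\|x_-\|e_2$ is in the closure of the orbit of $x$, which gives (2).

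By Rademacher's theorem, $F$ is differentiable almost everywhere in $\Omega$. If $\partial_\sigma F=0$ at all these points, then $F(s,\cdot)$ is constant for almost every $s$, hence for every $s$ by continuity. In that case $g$ is radial. ■

## 2. THE CASE OF THE POSITIVE CONE

The following is a form of the classical homogeneity of nonatomic $L^p$ spaces.

PROPOSITION 2.1. — *The self-dual cone $K$ of nonnegative functions in $L^2(0,1)$ is almost transitive.*

*Proof.* — The functions which vanish only on a null set and take both signs on sets of positive measure are dense. Let $x$ be one of them, and put $a=x_+/\|x_+\|$. Division by $a$ is an order isometry of $L^2(\{x>0\},dt)$ onto $L^2(\{x>0\},a^2dt)$. The last measure is a nonatomic standard probability, so it is isomorphic to Lebesgue measure on $(0,1)$.

Treating $\{x<0\}$ in the same way, we obtain an order isometry of $L^2$ onto $L^2\oplus L^2$ which sends $x$ to the pair of constants $(\|x_+\|,-\|x_-\|)$. Composing it with the inverse of the corresponding map for a second such function $y$ proves (1). ■

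THEOREM 2.2. — *Let $K\subset X$ be an almost transitive self-dual cone containing three orthonormal vectors, for instance the positive cone of $L^2(0,1)$. Let $g:X\to\mathbb R$ be locally Lipschitz, $G_K$-invariant and not radial. Then the restriction of $g$ to some line missing the origin is not twice differentiable.*

*Proof.* — Let $(s,\sigma)$ be given by Proposition 1.3 b), let $e_1,e_2,e_3\in K$ be orthonormal, and put

$$x(t)=\sqrt{2(s-\sigma)}\,e_1-\sqrt{2\sigma}\,e_2+te_3 .$$

With $t_-=\max(-t,0)$, we have $x(t)_-=\sqrt{2\sigma}\,e_2+t_-e_3$. Hence

$$g(x(t))=F\big(s+\tfrac12t^2,\sigma+\tfrac12t_-^2\big)=g(x(0))+\tfrac12(\partial_sF)\,t^2+\tfrac12(\partial_\sigma F)\,t_-^2+o(t^2).$$

Since $\partial_\sigma F\neq0$, the second order coefficients on the two sides of $t=0$ differ. ■

*Remark 2.3.* — For the positive cone, the derivative of $t\mapsto m(x+th)$ is $-\int(x+th)_-\,h$. Splitting the integral according to the sign of $h$ shows that this derivative is a difference of convex functions of $t$. Thus $m$ has one-sided second derivatives along every line, and is not universal. A different cone is needed.

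## 3. THE CASE OF AN ARBITRARY ACUTE SET

We first show that one extra dimension turns a convex splitting of $\frac12\|\cdot\|^2$ into an orthogonal splitting of vectors.

LEMMA 3.1. — *Let $p,q$ be differentiable convex functions on a Hilbert space $H$, positively homogeneous of degree 2, with $p+q=\frac12\|\cdot\|^2$. Then $\omega(x)=\langle\nabla p(x),\nabla q(x)\rangle$ is nonnegative. The vectors*

$$a(x)=\big(\nabla p(x),\sqrt{\omega(x)}\big),\qquad b(x)=\big(-\nabla q(x),\sqrt{\omega(x)}\big)$$

*of $H\oplus\mathbb R$ satisfy, for all $x,y\in H$,*

$$a(x)-b(x)=(x,0),\quad\langle a(x),b(x)\rangle=0,\quad\|b(x)\|^2=2q(x),\quad\langle a(x),b(y)\rangle\ge0 .$$

*Proof.* — Euler's identity and $\nabla p(x)+\nabla q(x)=x$ give

$$2p=\|\nabla p\|^2+\omega,\qquad2q=\|\nabla q\|^2+\omega.\tag{3}$$

Put $\xi=\nabla p(x)$, $\eta=\nabla q(y)$ and $z=\xi+\eta$. By convexity and Euler's identity,

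$$p(z)\ge\langle\xi,z\rangle-p(x),\qquad q(z)\ge\langle\eta,z\rangle-q(y).$$

Adding these, we find $\|z\|^2\le2p(x)+2q(y)$. In view of (3), this reads

$$2\langle\nabla p(x),\nabla q(y)\rangle\le\omega(x)+\omega(y).$$

Taking $y=0$ shows that $\omega\ge0$. Replace $(x,y)$ by $(tx,y/t)$ and take the infimum over $t>0$. We get $\langle\nabla p(x),\nabla q(y)\rangle\le\sqrt{\omega(x)\omega(y)}$, which is the last assertion. The others follow from the definitions and (3). ■

We call *system* a triple $(H,C,G)$, where $H$ is a separable Hilbert space, $C\subset H$ is an acute closed convex cone, and $G$ is a countable subgroup of $G_C$. A system $(H',C',G')$ *extends* it if $H$ is a closed subspace of $H'$, $C\subset C'$, and every element of $G$ is the restriction of an element of $G'$. Note that the closed convex cone generated by an acute set is acute.

We shall alternate two extensions. The first averages the Moreau-Yosida approximates attached to $C$ and $C^*$. This device goes back to Moreau [14] and underlies the proximal average [5].

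LEMMA 3.2. — *Every system $(H,C,G)$ has an extension $(H',C',G')$ in which each vector of $H$ is a difference of two orthogonal vectors of $C'$.*

*Proof.* — Set

$$q(x)=\tfrac14\big(d^2(x,C)+d^2(x,C^*)\big),\qquad p(x)=q(-x).$$

Since $d^2(x,C)+d^2(-x,C^*)=\|x\|^2$, Lemma 3.1 applies. Here $b(x)=a(-x)$, so the set $a(H)$ is acute. Let $C'$ be the closed convex cone which it generates in $H'=H\oplus\mathbb R$. The required decomposition is $(x,0)=a(x)-a(-x)$.

If $x\in C\subset C^*$, then $x$ minimizes $q$, so that $a(x)=(x,0)$. Thus $C\subset C'$. Finally $a(Ux)=(U\oplus1)a(x)$ for $U\in G$, and we take $G'=\{U\oplus1:U\in G\}$. ■

A *frame* of $C$ is a linear isometry $V:\mathbb R^2\to H$ such that $V(\mathbb R^2_+)\subset C$. Since $C$ is acute, we then also have $V^*(C)\subset\mathbb R_+^2$.

The second extension glues copies of $H$ along frames, following a tree. The scalar product is the Markov product of positive definite kernels considered by M. Bożejko [7]. The point for us is that it preserves acuteness.

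LEMMA 3.3. — *Every system $(H,C,G)$ has an extension $(H',C',G')$ such that $\inf_{U\in G'}\|UV-W\|=0$ for all frames $V,W$ of $C$.*

*Proof.* — We may assume that $C$ has a frame. Choose a countable $G$-invariant set $\mathcal V$ of frames, dense in the set of all frames of $C$.

Let $\mathcal T$ be the Cayley tree of the free product of groups of order two indexed by $\mathcal V$. Its vertices are the finite words over $\mathcal V$ with no two consecutive letters equal. The words $j$ and $jV$ are joined by an edge labelled $V$, and the empty word $o$ is the root. Set

$$(E_j,C_j)=(H,C)\ \text{ if $j$ has even length},\qquad(E_j,C_j)=(\mathbb R^2,\mathbb R^2_+)\ \text{ if $j$ has odd length}.$$

If an edge labelled $V$ joins an even vertex $i$ to an odd vertex $j$, put $T_{ij}=V$ and $T_{ji}=V^*$. For arbitrary vertices, let $T_{ij}:E_j\to E_i$ be the product of these operators along the shortest path, with $T_{ii}=I$. Then

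$$T_{ij}^*=T_{ji},\qquad T_{ij}(C_j)\subset C_i.\tag{4}$$

*The space.* Let $\iota_j$ be the inclusion of $E_j$ in $\bigoplus_iE_i$, and identify $H$ with $\iota_o(E_o)$. Put $J_o=\iota_o$ and, for $j\ne o$ with parent $j'$,

$$J_j=J_{j'}T_{j'j}+\iota_j(I-T_{jj'}T_{j'j}).$$

The range of $J_j$ involves only the summands indexed by $j$ and its ancestors. Also $I-T_{jj'}T_{j'j}$ is an orthogonal projection. We claim that

$$J_i^*J_j=T_{ij},\tag{5}$$

and argue by induction on the sum of the lengths. The case $i=j=o$ is clear. If $i=j\neq o$, then $J_j^*J_j=T_{jj'}T_{j'j}+(I-T_{jj'}T_{j'j})=I$. If $i\ne j$, we may suppose, taking adjoints, that $j$ is at least as long as $i$. Then $J_i^*\iota_j=0$, and the path from $i$ to $j$ passes through $j'$. Hence $J_i^*J_j=T_{ij'}T_{j'j}=T_{ij}$.

Let $H'$ be the closed linear span of the $J_j(E_j)$, and let $C'$ be the closed convex cone generated by the $J_j(C_j)$. It contains $C$, and it is acute by (4) and (5).

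*The group.* Let $U\in G$, and let $\tau$ be an automorphism of $\mathcal T$ which preserves parity and changes each label $V$ into $UV$. Put $U_j=U$ for even $j$ and $U_j=I$ for odd $j$. The identity $T_{\tau i,\tau j}=U_iT_{ij}U_j^{-1}$ holds on edges, hence for all $i,j$. By (5), the assignment

$$J_jx\longmapsto J_{\tau j}U_jx\qquad(x\in E_j)$$

preserves scalar products. It therefore defines an orthogonal operator of $H'$ which maps $C'$ onto itself. We use two countable families of such operators.

a) For $U\in G$, let $\tau$ apply $U$ to every letter. It fixes $o$, so the resulting operator extends $U$.

b) For $V,W\in\mathcal V$, take $U=I$ and let $\tau$ be left multiplication by the group element $WV$. It sends the one-letter word $V$ to the one-letter word $W$. Since $J_V=V$ and $J_W=W$, the resulting operator carries the frame $V$ to the frame $W$.

Let $G'$ be the group generated by these two families. The density of $\mathcal V$ gives the conclusion. ■

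THEOREM 3.4. — *Let $S$ be an acute subset of a separable Hilbert space $H$. There exist a separable Hilbert space $X\supset H$ and an almost transitive self-dual cone $K\subset X$ which contains $S$ and an infinite orthonormal sequence.*

*Proof.* — Let $H_0=H\oplus\ell_2$. Let $C_0$ be generated by $S$ and the basis $(e_n)$ of $\ell_2$, and let $G_0=\{I\}$. Applying Lemmas 3.2 and 3.3 alternately, we obtain systems $(H_k,C_k,G_k)$, each extending the preceding one.

Let $X$ be the completion of $X_0=\bigcup H_k$, and let $K$ be the closure of $\bigcup C_k$. This is a closed convex cone with $K\subset K^*$. By successive extension, every element of $G_k$ is the restriction of an element of $G_K$.

Each $x\in X_0$ is a difference of two orthogonal vectors of some $C_k$. As $K\subset K^*$, this is its Moreau decomposition relative to $K$. Hence $x_-\in K$ for $x\in X_0$, and for all $x\in X$ by continuity. If $y\in K^*$, then $y=(-y)_-\in K$. So $K$ is self-dual.

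Given $x\in X$ and $\varepsilon>0$, we have $\langle x-\varepsilon e_n,e_n\rangle<0$ for large $n$, and then $x-\varepsilon e_n\notin K$. Thus $K$ has empty interior, and $X_0\setminus(K\cup-K)$ is dense in $X$.

Let $x,y$ belong to this dense set. The vectors $x_\pm,y_\pm$ are nonzero and lie in $C_k$ for all large $k$. So there are frames $V,W$ of these cones with

$$x=V(\|x_+\|,-\|x_-\|),\qquad y=W(\|y_+\|,-\|y_-\|).$$

By Lemma 3.3, $\inf_{U\in G_K}\|UV-W\|=0$, and (1) follows. ■

## 4. THE UNIVERSAL CASE

It remains to choose $S$. We shall use the extension theorem of Wells [17] in the following form (see also [3]). Let $E$ be a subset of a Hilbert space $Y$. Suppose that $\phi:E\to\mathbb R$ and $\gamma:E\to Y$ satisfy, for some constant $M$ and all $z,z'\in E$,

$$|\phi(z')-\phi(z)-\langle\gamma(z),z'-z\rangle|\le M\|z'-z\|^2,\qquad\|\gamma(z')-\gamma(z)\|\le M\|z'-z\|.\tag{6}$$

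Then $\phi$ is the restriction of a $C^{1,1}$ function on $Y$.

The set $\mathcal F$ is not separable for uniform convergence on $B$. Nevertheless, all of it fits into one function on a separable space.

LEMMA 4.1. — *There exist a separable Hilbert space $Y$, a $C^{1,1}$ function $\Theta$ on $Y$ with bounded support, and similarities $L_u:\ell_2\to Y$, $u\in\mathcal F$, such that*

$$\Theta(L_uy)=u(y),\qquad\|L_uy\|^2=\tfrac1{12}+\tfrac12\|y\|^2\qquad(y\in B).$$

*Proof.* — Let $B_k=B\cap\operatorname{span}(e_1,\dots,e_k)$, with $B_0=\{0\}$. The space $C(B_k;\ell_2)$ is separable. Hence there is a countable partition $\mathcal P_k$ of $\mathcal F$ such that $\|\nabla u-\nabla u'\|\le4^{-k}$ on $B_k$ whenever $u,u'$ belong to the same class. By integration, we then also have $|u-u'|\le4^{-k}$ on $B_k$. We may arrange that $\mathcal P_0=\{\mathcal F\}$ and that $\mathcal P_{k+1}$ refines $\mathcal P_k$. Write $[u]_k$ for the class of $u$.

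Let $Y_1$ be a Hilbert space with an orthonormal basis consisting of vectors $\xi_{k,P}$ and $\eta_{k,P}$, where $k\ge1$ and $P\in\mathcal P_k$. In $Y=\ell_2\oplus Y_1$, put

$$N_uy=\Big(y,\ \sum_{k\ge1}\big(y_k\,\xi_{k,[u]_k}+2^{-k}\eta_{k,[u]_k}\big)\Big).$$

Each $N_u$ is a similarity, and $\|N_uy\|^2=\frac13+2\|y\|^2$.

Take $u,u'\in\mathcal F$ and $y,y'\in B$. Put $w=u'-u$ and $\Delta=\|N_{u'}y'-N_uy\|$. We claim that

$$|w(y')|\le3\Delta^2,\qquad\|\nabla w(y')\|\le4\Delta.\tag{7}$$

If $[u]_k=[u']_k$ for all $k$, then $w$ and $\nabla w$ vanish on $B$. Otherwise let $k\ge0$ be the last index at which the classes agree. Let $r\le1$ be the distance from $y'$ to its orthogonal projection on $\operatorname{span}(e_1,\dots,e_k)$, which belongs to $B_k$. The coordinates of index greater than $k$ in $Y_1$ give

$$\Delta^2\ge r^2+\tfrac23\,4^{-k}.$$

As $\nabla w$ is 2-Lipschitz, an expansion at that projection gives

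$$|w(y')|\le2\cdot4^{-k}+r^2,\qquad\|\nabla w(y')\|\le4^{-k}+2r .$$

This proves (7).

On $E=\bigcup_uN_u(B)$, set $\phi(N_uy)=u(y)$ and $\gamma(N_uy)=(\nabla u(y),0)$. Since $\|y'-y\|\le\Delta$ and $\nabla u$ is 1-Lipschitz, (7) shows that these maps are well defined and satisfy (6) with $M=5$. Extend $\phi$ by Wells' theorem, and multiply the extension by a smooth radial cut-off equal to 1 on the bounded set $E$. If $\tilde\phi$ is the result, we take $\Theta(z)=\tilde\phi(2z)$ and $L_u=\frac12N_u$. ■

PROPOSITION 4.2. — *Put $s_0=13/24$. There is an almost transitive self-dual cone $K$ in a separable Hilbert space $X$, containing an infinite orthonormal sequence, with the following property. For each rational $c\in(0,1)$ there is $\varepsilon_c>0$ such that, for every $u\in\mathcal F$, some similarity $A:\ell_2\to X$ satisfies*

$$\tfrac12\|Ay\|^2=s_0+\tfrac14\|y\|^2,\qquad m(Ay)=c\big(s_0+\tfrac14\|y\|^2\big)+\varepsilon_c\,u(y)\qquad(y\in B).$$

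*Proof.* — On $\mathbb R\oplus Y$, define $h(t,z)=t^2\Theta(z/t)$ for $t>0$, and $h(t,z)=0$ for $t\le0$. This function is positively homogeneous of degree 2. Since $\Theta$ is bounded, $h$ is differentiable everywhere, with zero gradient for $t\le0$. For $t>0$,

$$\nabla h(t,z)=t\,\Gamma(z/t),\qquad\Gamma(z)=\big(2\Theta(z)-\langle z,\nabla\Theta(z)\rangle,\ \nabla\Theta(z)\big).$$

The map $\Gamma$ is Lipschitz, say with constant $\ell$, and vanishes for $\|z\|\ge r_0$, say. So $\nabla h$ is $\ell$-Lipschitz in $z$. For $0<t'<t$, the difference $t\Gamma(z/t)-t'\Gamma(z/t')$ vanishes unless $\|z\|\le r_0t$, and in that case its norm is at most $(\sup\|\Gamma\|+\ell r_0)(t-t')$. Hence $h$ is $C^{1,1}$.

Fix $c$. For small $\varepsilon_c>0$, the functions

$$q=\tfrac c2\|\cdot\|^2+\varepsilon_ch,\qquad p=\tfrac{1-c}2\|\cdot\|^2-\varepsilon_ch$$

are convex. The set $D=\{(1,L_uy):u\in\mathcal F,\ y\in B\}$ is bounded, and $\langle x,x'\rangle\ge1-\frac7{12}$ for $x,x'\in D$. Decreasing $\varepsilon_c$ if necessary, we may thus assume that $\nabla p(D)$ and $\nabla q(D)$ are both acute. Lemma 3.1 now shows that

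$$S_c=a(D)\cup b(D)$$

is an acute subset of $\mathbb R\oplus Y\oplus\mathbb R$.

Place the countably many sets $S_c$ in mutually orthogonal spaces. Their union is acute, and we let $K$ be the cone which Theorem 3.4 associates with it. Let $Ay=(1,L_uy,0)$, in the summand of index $c$. For $y\in B$ and $x=(1,L_uy)$, the Moreau decomposition of $Ay$ is $a(x)-b(x)$. Therefore

$$m(Ay)=\tfrac12\|b(x)\|^2=q(x)=\tfrac c2\|x\|^2+\varepsilon_cu(y).$$

Since $\frac12\|x\|^2=s_0+\frac14\|y\|^2$, the proof is complete. ■

From now on, $K$ and $X$ are those of Proposition 4.2.

THEOREM 4.3. — Universality: *Let $g:X\to\mathbb R$ be locally Lipschitz, and locally $C^{1,1}$ on $X\setminus\{0\}$. If $g$ is $G_K$-invariant, then it is radial or universal.*

*Proof.* — Suppose that $g$ is not radial, and let $F$ be as in Proposition 1.3. The set where $\partial_\sigma F\ne0$ is open and nonempty in $\Omega$, so it contains a point $(s,cs)$ with $c$ rational. After composing $g$ with a dilation, we may assume that $s=s_0$. Near the origin of $\mathbb R^2$, put

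$$\Phi(s,\tau)=F\big(s_0+s,\ c(s_0+s)+\tau\big),\qquad\alpha=\Phi(0,0),\quad\beta_0=\partial_s\Phi(0,0).$$

The $C^{1,1}$ map $(s,\tau)\mapsto(s,\Phi(s,\tau)-\alpha-\beta_0s)$ has an invertible diagonal derivative at the origin. Its local inverse is $C^{1,1}$ and has the form $(s,t)\mapsto(s,\Lambda(s,t))$. Thus

$$\Phi(s,\Lambda(s,t))=\alpha+\beta_0s+t,\qquad\Lambda(0,0)=\partial_s\Lambda(0,0)=0.\tag{8}$$

Let $u\in\mathcal F$, and let $\rho\in(0,1)$ be small. All the estimates below are uniform in $u$. For $\|y\|\le2\rho$, define

$$t(y)=\rho^3u(y/\rho),\qquad v(y)=\Lambda\big(\tfrac14\|y\|^2,t(y)\big).$$

On this ball, $|t|\le2\rho^3$, $\|\nabla t\|\le2\rho^2$, and $\nabla t$ is $\rho$-Lipschitz. We have

$$\nabla v(y)=\tfrac12(\partial_s\Lambda)\,y+(\partial_t\Lambda)\,\nabla t(y).$$

As functions of $y$, both partial derivatives of $\Lambda$ are $O(\rho)$-Lipschitz. The first is $O(\rho^2)$ by (8), and the second is bounded. Hence $\nabla v$ is $O(\rho)$-Lipschitz. Since $v(0)=0$ and $\nabla v(0)=0$, it follows that $\nabla v=O(\rho^2)$ and $v=O(\rho^3)$.

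Fix a smooth function $\chi$ equal to 1 on $[0,1]$ and to 0 on $[3/2,\infty)$. By the preceding estimates, $\tilde v(y)=\chi(\|y\|/\rho)v(y)$, extended by zero, has an $O(\rho)$-Lipschitz gradient on $\ell_2$. We can therefore fix $\rho$, independently of $u$, so that $\tilde v/\varepsilon_c\in\mathcal F$.

Let $A$ be the similarity which Proposition 4.2 associates with $\tilde v/\varepsilon_c$. For $y\in B$, (2) and (8) give

$$g(A(\rho y))=\Phi\big(\tfrac14\rho^2\|y\|^2,v(\rho y)\big)=\alpha+\tfrac14\beta_0\rho^2\|y\|^2+\rho^3u(y).\qquad\blacksquare$$

THEOREM 4.4. — Optimality: *Every infinite dimensional Hilbert space $Z$ contains a closed convex cone $K$ with the following property. Let $f$ be the indicator function of $K$, or $d(\cdot,K)$, or $\min(1,d(\cdot,K))$. Let $(R_n)$ be equivariant operators, defined at $f$, such that the functions $R_nf$ are real valued and locally Lipschitz and converge pointwise to $f$. Then, for all large $n$:*

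a) *the restriction of $R_nf$ to some line is not twice differentiable;*

b) *if $R_nf$ is locally $C^{1,1}$, it is universal.*

*Proof.* — Identify $X$ with a closed subspace of $Z$. For $U\in G_K$, the operator $U\oplus I$ on $X\oplus X^\perp$ leaves $f$ invariant. By equivariance it leaves $R_nf$ invariant too. So the restriction $g_n$ of $R_nf$ to $X$ is $G_K$-invariant.

Let $e$ be a unit vector of $K$. Then $f(e)=0$ and $f(-e)\ge1$, so that $g_n(e)\ne g_n(-e)$ for large $n$. For these $n$ the function $g_n$ is not radial, and Theorems 2.2 and 4.3 apply. ■

*Remark 4.5.* — a) The proof uses only the inequality $Rf(e)\neq Rf(-e)$. The conclusions therefore hold for a single equivariant operator, provided that $Rf$ is locally Lipschitz and has the same minimizers as $f$. The Lasry-Lions operators have this property ([1], Theorem 4.5).

b) Consider a local regularity property which is preserved by composition with similarities, by addition of continuous quadratic polynomials, and by multiplication by positive constants. If a universal function has this property, then so does every $C^{1,1}$ function on $\ell_2$. This is the precise sense in which the smoothness class in [1], Theorem 4.1, is optimal among equivariant methods, already for convex functions. We make no claim about the best Lipschitz constant of the gradient.

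c) Infinite dimension and equivariance are both needed. To see this, we use the familiar smoothing by convolution (compare [11]). Let $f$ be proper, lower semicontinuous and quadratically minorized, and let $\lambda$ be small. By [1], $h=(f_\lambda)^{\lambda/2}$ has a $2/\lambda$-Lipschitz gradient. For a centered Gaussian vector $\xi$ with $\mathbb E\|\xi\|^2=1$, set

$$R_\lambda f(x)=\mathbb E\,h(x+\lambda\xi)-\lambda .$$

Then $h-2\lambda\le R_\lambda f\le h$, so $R_\lambda f$ tends pointwise to $f$ from below. In $\mathbb R^d$, with $\xi$ isotropic, $R_\lambda$ is equivariant and $R_\lambda f$ is $C^\infty$.

In $\ell_2$, give $\xi$ independent coordinates of positive variance. The map $\nabla R_\lambda f$ is Lipschitz, and it is smooth on each affine space $x+\operatorname{span}(e_1,\dots,e_k)$. It is therefore Gâteaux differentiable everywhere. This operator commutes with translations, so translations cannot replace orthogonal operators in Theorem 4.4.

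*Example 4.6.* — Let $g$ be differentiable and universal, and let $\theta:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\theta(0)=0$. Taking $u(y)=\int_0^{y_1}\theta$, we obtain a line along which the derivative of $g$ is $2\beta t+\kappa\theta(t)$ for $|t|<1$.

a) With $\theta(t)=\frac12t\sin(\log|t|)$, there is no one-sided second derivative at $t=0$. In particular, $\nabla g$ is not directionally differentiable.

b) It is classical that $\theta$ can be made nondifferentiable at each point of a prescribed null subset of $(-1,1)$. Thus the exceptional set in Lebesgue's theorem, applied to the derivative of $g$ along a line, can contain any such null set.

## 5. EXTENSION TO NORMS

Let $N$ be an equivalent norm on $\ell_2$. The square roots of the Moreau-Yosida approximates of $N^2$ are norms which approach $N$ uniformly on bounded sets. They are locally $C^{1,1}$ away from the origin, and they keep all the orthogonal symmetries of $N$. If the symmetries may be lost, $N$ can even be approximated by analytic norms [9].

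Renormings which keep a given group of isometries have been studied for rotundity properties (see [4], [10]). For second order smoothness, we show that the symmetries remain an obstruction even when a large distortion is allowed.

THEOREM 5.1. — *For every $D\ge1$ there is an equivalent norm $N$ on $\ell_2$ with the following property. Let $M$ be a norm with $N\le M\le DN$, invariant under all the orthogonal operators which preserve $N$. Then the restriction of $M$ to some line missing the origin is not twice differentiable. If $M$ is locally $C^{1,1}$ away from the origin, it is universal.*

*Proof.* — Choose $k$ with $2^{k/2}>D$, and identify $\ell_2$ with the Hilbert tensor power $X^{\otimes k}$. Set

$$N(\zeta)=\max\Big(2^{-k/2}\|\zeta\|,\ \sup|\langle\zeta,y_1\otimes\dots\otimes y_k\rangle|\Big),$$

where the supremum runs over unit vectors $y_1,\dots,y_k$ of $K$. This is an equivalent norm. It is preserved by $U_1\otimes\dots\otimes U_k$ whenever all the $U_i$ belong to $G_K$.

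Take orthonormal $e_1,e_2\in K$ and put $z=(e_1-e_2)/\sqrt2$. For a unit vector $y\in K$, both $\langle e_1,y\rangle$ and $\langle e_2,y\rangle$ lie in $[0,1]$, so that $|\langle z,y\rangle|\le2^{-1/2}$. It follows that $N(z^{\otimes k})=2^{-k/2}$, while $N(e_1^{\otimes k})=1$. Hence

$$M(z^{\otimes k})\le D\,2^{-k/2}<1\le M(e_1^{\otimes k}).$$

Replacing the factors $z$ by $e_1$ one at a time, we find an index $i$ for which

$$g(x)=M\big(e_1^{\otimes(i-1)}\otimes x\otimes z^{\otimes(k-i)}\big)$$

satisfies $g(z)\ne g(e_1)$. This function is Lipschitz, $G_K$-invariant and not radial. It is the composition of $M$ with a linear isometry of $X$ into $X^{\otimes k}$, so both conclusions follow from Theorems 2.2 and 4.3. ■

## REFERENCES

[1] H. ATTOUCH and D. AZÉ, Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry-Lions method, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, Vol. **10**, 1993, pp. 289-312.

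[2] D. AZAGRA, R. FRY and L. KEENER, Real analytic approximation of Lipschitz functions on Hilbert space and other Banach spaces, *J. Funct. Anal.*, Vol. **262**, 2012, pp. 124-166.

[3] D. AZAGRA, E. LE GRUYER and C. MUDARRA, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.*, Vol. **274**, 2018, pp. 3003-3032.

[4] L. ANTUNES, V. FERENCZI, S. GRIVAUX and C. ROSENDAL, Light groups of isomorphisms of Banach spaces and invariant LUR renormings, arXiv:1711.03482.

[5] H. H. BAUSCHKE, R. GOEBEL, Y. LUCET and X. WANG, The proximal average: basic theory, *SIAM J. Optim.*, Vol. **19**, 2008, pp. 766-785.

[6] P. BERNARD, Lasry-Lions regularization and a lemma of Ilmanen, *Rend. Semin. Mat. Univ. Padova*, Vol. **124**, 2010, pp. 221-229.

[7] M. BOŻEJKO, Positive-definite kernels, length functions on groups and a noncommutative von Neumann inequality, *Studia Math.*, Vol. **95**, 1989, pp. 107-118.

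[8] M. CEPEDELLO BOISO, On regularization in superreflexive Banach spaces by infimal convolution formulas, *Studia Math.*, Vol. **129**, 1998, pp. 265-284.

[9] R. DEVILLE, V. FONF and P. HÁJEK, Analytic and $C^k$ approximations of norms in separable Banach spaces, *Studia Math.*, Vol. **120**, 1996, pp. 61-74.

[10] M. DOUCHA, Invariant strictly convex renormings, arXiv:2508.16182.

[11] M. FABIAN, J. H. M. WHITFIELD and V. ZIZLER, Norms with locally Lipschitzian derivatives, *Israel J. Math.*, Vol. **44**, 1983, pp. 262-276.

[12] J.-M. LASRY and P.-L. LIONS, A remark on regularization in Hilbert spaces, *Israel J. Math.*, Vol. **55**, 1986, pp. 257-266.

[13] W. LUSKY, A note on rotations in separable Banach spaces, *Studia Math.*, Vol. **65**, 1979, pp. 239-242.

[14] J.-J. MOREAU, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, Vol. **93**, 1965, pp. 273-299.

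[15] A. S. NEMIROVSKII and S. M. SEMENOV, On polynomial approximation of functions on Hilbert space, *Math. USSR-Sb.*, Vol. **21**, 1973, pp. 255-277.

[16] T. STRÖMBERG, On regularization in Banach spaces, *Ark. Mat.*, Vol. **34**, 1996, pp. 383-406.

[17] J. C. WELLS, Differentiable functions on Banach spaces with Lipschitz derivatives, *J. Differential Geometry*, Vol. **8**, 1973, pp. 135-152.
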